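\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\load}{\operatorname{load}}

\begin{document}

\begin{frontmatter}

\title{A sharp approximation threshold for the normed least-squares assignment of equal lots with subsidies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent In the normed least-squares model of Borgwardt and Onn, $n$ lots are redistributed among $p$ farmers so as to minimize the sum of the farmers' mean squared distances to their lots. Each farmer's total in each feature must stay between $\alpha$ and $\beta$ times its original value, for fixed rationals $0<\alpha<1<\beta$. Borgwardt and Onn obtain a $\beta/\alpha$-approximation by linearizing the objective.

We prove that this factor is best possible when $p$ is part of the input, unless $\mathrm{P}=\mathrm{NP}$. For lots of equal size with a farmer-dependent $0/1$ subsidy, the linearized problem is solvable in polynomial time, whereas every smaller constant factor is NP-hard to achieve, even on a line. Under the Exponential Time Hypothesis (ETH), any such improvement takes time $2^{p/\operatorname{polylog}p}$, while $2^{O(p)}$ flow computations suffice. For fixed $p$ and a fixed weight domain, the model can be solved exactly in polynomial time. We show that under ETH the degree of this polynomial cannot be $o(p)$, even for equal lots in the plane without subsidies.
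\end{abstract}

\begin{keyword}
constrained clustering \sep land consolidation \sep sums of ratios \sep hardness of approximation

\MSC[2020] 68Q17 \sep 90C27 \sep 90C32 \sep 91C20
\end{keyword}

\end{frontmatter}

\section{Introduction}

Many clustering tasks ask for an assignment of points to given sites under bounds on the cluster sizes; see e.g.\ \cite{aha}. Examples are the design of electoral districts \cite{bgk} and the consolidation of farmland \cite{bbg11,bbg14}. If small and large clusters are to count equally, a cluster should be judged by its mean cost rather than its total cost. The unknown cluster sizes then appear as denominators in the objective function. A simple remedy is to replace them by estimates. We ask how much better one can do, for the model of land consolidation in which Borgwardt and Onn \cite{bo} proposed this remedy.

\subsection{Land consolidation}

In a voluntary land exchange, the lots of a region are reassigned so that they lie close to the farmsteads from which they are cultivated. Farmers take part only if their holdings stay almost the same, say within $3\%$, in features such as area and subsidies. The subsidy for a lot may depend on who cultivates it.

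Borgwardt and Onn \cite{bo} extended the least-squares model of \cite{bbg11} to several such features. For a fixed number $p$ of farmers and a fixed domain of weights, they optimize any linear objective in time $O(n^3L)$, where $n$ is the number of lots and $L$ is the input length. They also introduced the \emph{normed least-squares assignment}, in which each farmer's cost is divided by the area that the farmer receives. This objective does not fit their framework of convex maximization, so they divide by the original areas instead. If the areas may vary between $\alpha$ and $\beta$ times the original ones, this loses a factor of at most $\beta/\alpha$ \cite[Lemma 1 and Theorem 4]{bo}.

The normed objective is a sum of ratios. General problems of this kind are NP-hard \cite{matsui,php}, and there are approximation schemes for a fixed number of ratios \cite{ms}. These results do not determine what is achievable when the numerators are sums of squared distances and the denominators are cluster sizes in a narrow range. We are not aware of an earlier lower bound for the normed least-squares assignment.

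\subsection{Our contributions}

Our main result is that the factor $\beta/\alpha$ cannot be improved when $p$ is part of the input, unless $\mathrm{P}=\mathrm{NP}$. We prove this for lots of equal size with a single $0/1$ subsidy. For these instances all linear objectives can be optimized by minimum-cost flows, so the hardness is due to the normalization alone and $\beta/\alpha$ is the exact threshold. The reduction uses a nearly linear number of farmers. It therefore also gives a nearly optimal bound on the time needed to beat the threshold.

For fixed $p$, the objective can be minimized exactly by trying all vectors of cluster sizes. Our second result is that, under ETH, the resulting exponent $O(p)$ is optimal up to a constant factor. This holds in the plane, for equal lots and without subsidies. In comparison, choosing $p$ centers from a given candidate set for ordinary least-squares clustering takes time $n^{O(\sqrt p)}$ in the plane, and the linear lower bound on the exponent in \cite{cmrr} is proved in dimension four.

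Section 2 contains the model and the two lower bounds, and Section 3 their proofs. In Section 4 we give the matching algorithms.

\section{Model and results}

We follow the notation of \cite{bo}. Farmer $i\in[p]$ has a farmstead $v_i\in\mathbb{Q}^2$, and lot $j\in[n]$ has a location $z_j\in\mathbb{Q}^2$. If lot $j$ is assigned to farmer $i$, it contributes a vector $W_i^j\in\mathbb{Z}_{\ge0}^s$ of features. The first component of $W_i^j$ is the size $\omega_j\ge1$ of the lot. The input includes an original distribution of the lots, in which farmer $i$ has total features $B_i$ and total size $\kappa_i>0$.

Throughout, $0<\alpha<1<\beta$ are fixed rationals and $\rho=\beta/\alpha$. A partition $\pi=(\pi_1,\dots,\pi_p)$ of the lots is \emph{feasible} if
\[
\alpha B_i\le\sum_{j\in\pi_i}W_i^j\le\beta B_i\qquad(i\in[p]).
\]
The task is to find a feasible partition that minimizes
\[
f_2(\pi)=\sum_{i=1}^p\frac{1}{\sum_{j\in\pi_i}\omega_j}\sum_{j\in\pi_i}\omega_j\|v_i-z_j\|^2 .
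\]
The linear function $f_3$ of \cite{bo} has $\kappa_i$ in place of the $i$-th denominator, and each of its minimizers is a $\rho$-approximation for $f_2$.

In a \emph{subsidy instance}, every $W_i^j$ is $(1,0)^T$ or $(1,1)^T$. In the second case we say that lot $j$ is \emph{subsidized for} farmer $i$. For these instances $f_3$ can be minimized in polynomial time for any number of farmers; see Section 4.

\begin{theorem}\label{thm:threshold}
Let $1\le r<\rho$ be fixed and let $p$ be part of the input. It is NP-hard to approximate the minimum of $f_2$ within a factor $r$, even for subsidy instances in which all lots and farmsteads lie on a line. Under ETH, there is a constant $C=C(\alpha,\beta,r)$ such that no $r$-approximation algorithm for these instances runs in time $2^{p/\log^Cp}\,L^{O(1)}$.
\end{theorem}

For a tolerance of $3\%$ the threshold is thus $103/97\approx1.0619$.

Next, we turn to exact solutions for few farmers. In a \emph{plain instance}, the size is the only feature and all lots have size one. Equivalently, it is a subsidy instance without any subsidies.

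\begin{theorem}\label{thm:exact}
Minimizing $f_2$ for plain instances in the plane is W[1]-hard with respect to $p$. Under ETH, it cannot be done in time $\Gamma(p)\,L^{o(p)}$ for any computable function $\Gamma$. Both statements also hold for approximation within a factor $1+n^{-2}$.
\end{theorem}

Our constructions place several lots or farmsteads at the same point. This is only a convenience: both reductions leave a gap in the objective value, which survives a small perturbation of the locations.

\section{Proofs}

We use ETH in the form that 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ \cite{ipz}. The two reductions start from the following known results.

A \emph{game} consists of a bipartite multigraph, a set of labels $[q]$, and a relation $R_e\subseteq[q]^2$ for each edge $e$. A labeling of the vertices satisfies $e$ if the labels of its left and right ends form a pair in $R_e$. The \emph{value} of the game is the largest fraction of edges satisfied by a labeling.

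\begin{proposition}[{\cite[Theorem 1.2]{bmv}}]\label{prop:pcp}
For every $\gamma>0$ there are constants $q,C$ and a polynomial-time algorithm that maps a 3-SAT formula with $N$ clauses to a game with $q$ labels and at most $N\log^CN$ edges. The value of the game is $1$ if the formula is satisfiable, and at most $\gamma$ otherwise.
\end{proposition}

\begin{proposition}[\cite{df,chkx}]\label{prop:clique}
Deciding whether a graph on $N$ vertices has a clique of size $k$ is W[1]-hard with respect to $k$. Under ETH, it cannot be done in time $\Gamma(k)N^{o(k)}$ for any computable $\Gamma$.
\end{proposition}

\subsection{The approximation threshold}

To obtain the full factor $\rho$, we need instances of the following kind. If the formula is satisfiable, the entire cost can be placed on farmers of maximal size. If it is not, almost all of the cost falls on farmers of almost minimal size. We use the subsidies to force a flow of lots through a long layered network, and the geometry to provide enough spare land for just one large farmer in each of certain groups.

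First we make the games regular and of prescribed size. This is the standard degree reduction by expanders; compare \cite{dinur,mr}.

\begin{lemma}\label{lem:regular}
For every $\gamma>0$ there are constants $q,D,C$ with the following property. Given a 3-SAT formula with $N$ clauses and an integer $M\ge N\log^CN$, one can construct in time polynomial in $M$ a $D$-regular game with $q$ labels and $M$ vertices on each side. Its value is $1$ if the formula is satisfiable, and at most $\gamma$ otherwise.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:pcp} with $\gamma/4$. Repeat the edges as evenly as possible to obtain a set $E$ of exactly $M$ edges. For an unsatisfiable formula, the value is then at most $\gamma/2$.

Let $\lambda=\gamma/(4\sqrt q)$. For some constant $D_0$, one can construct in polynomial time, on any number of vertices, a $D_0$-regular multigraph whose random-walk matrix has norm at most $\lambda$ on the vectors with sum zero. (Add loops to the expanders in \cite[Section 2]{dinur} and take a power.) For each vertex $x$ of the game, put such a graph on the set $E_x$ of edges at $x$.

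Both sides of the new game are copies of $E$. For every $e=(x,y)\in E$, every neighbor $e'$ of $e$ in $E_x$, and every neighbor $e''$ of $e$ in $E_y$, counted with multiplicity, add an edge $(e',e'')$ with relation $R_e$. This game is $D_0^2$-regular, and a labeling that satisfies all old edges induces one that satisfies all new edges.

Now fix any labeling of the new game. For $e=(x,y)$, let $\mu_e$ be the distribution of the left label of a random neighbor of $e$ in $E_x$, and let $\mu_x$ be that of a random element of $E_x$. Apply the norm bound to the indicator vector of each label and sum over the labels. This shows that the average of $\|\mu_e-\mu_x\|_2^2$ over $e\in E_x$ is at most $\lambda^2$. So the average of $\|\mu_e-\mu_x\|_1$ is at most $\lambda\sqrt q$. The same holds for the analogous distributions $\nu_e,\nu_y$ of right labels. The fraction of satisfied edges is therefore
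\[
\frac1M\sum_{e\in E}(\mu_e\otimes\nu_e)(R_e)\le\frac1M\sum_{e=(x,y)\in E}(\mu_x\otimes\nu_y)(R_e)+2\lambda\sqrt q .
\]
The first term on the right is the expected fraction of edges satisfied by a random labeling of the old game. For an unsatisfiable formula, the total is at most $\gamma$.
\end{proof}

A \emph{network of length $\ell$} has its nodes in layers $0,\dots,\ell$. Layer $0$ consists of a source and layer $\ell$ of a sink. Each layer is partitioned into \emph{groups}. A \emph{link} has one node as its tail and a set of nodes in the next layer as its heads; parallel links are allowed. A path may use a link to step from its tail to any one of its heads. For a given demand $F$, a \emph{routing} is a family of $F$ source--sink paths in which no link is used twice. We write $\load(u)$ for the number of these paths that contain the node $u$.

The next lemma is the core of the reduction. Stacking games in layers is reminiscent of the multilayered PCP of \cite{dgkr}, and letting a vertex store labels for nearby vertices is an idea from \cite{dinur}. The difficulty here is that a routing may select its paths from a much larger supply, and may switch between them at every node. We deal with this by choosing a different game for each layer, whose soundness is small compared with the degrees of all later games.

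\begin{lemma}\label{lem:network}
For every fixed $\ell\ge3$ there is a constant $C$ with the following property. From a 3-SAT formula with $N$ clauses, one can construct in polynomial time a network of length $\ell$ with $O(N\log^CN)$ nodes and a polynomially bounded demand $F\ge1$ such that:
\begin{itemize}
\item[(a)] if the formula is satisfiable, some routing uses exactly one node of each group;
\item[(b)] otherwise, every routing satisfies $\sum_{\text{groups }S}\ \max_{u\in S}\load(u)\le4F$.
\end{itemize}
\end{lemma}

\begin{proof}
For $l=\ell-1,\ell-2,\dots,2$, in this order, set
\[
\gamma_l=\frac{1}{\ell^2D_{l+1}\cdots D_{\ell-1}},
\]
and let $D_l$ be the degree that Lemma \ref{lem:regular} provides for $\gamma_l$. An empty product is $1$. These constants depend only on $\ell$. Construct the corresponding games $G_2,\dots,G_{\ell-1}$ from the given formula, with a common $M=\lceil N\log^CN\rceil$. After adding unused labels, they have a common label set $[q]$. Let $\Delta=D_2\cdots D_{\ell-1}$ and $F=M\Delta$.

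Take disjoint sets $V_1,\dots,V_{\ell-1}$ of $M$ vertices each. Identify the left side of $G_l$ with $V_{l-1}$ and its right side with $V_l$, and direct all edges from left to right. Let $A(x)$ be the set of vertices from which the vertex $x$ can be reached, including $x$. Then $|A(x)|\le\ell\Delta$.

Each $x\in V_l$ gives one group in layer $l$. Its nodes are all maps
\[
a=(a^L,a^R)\colon A(x)\to[q]^2 .
\]
So a node proposes a left and a right label for every vertex of $A(x)$, and there are $O(M)$ nodes in total. For each edge $e=(x,y)$ of $G_l$ and each node $a$ of $x$, create $\Delta/D_l$ parallel links with tail $a$. Their heads are the nodes $b$ of $y$ that extend $a$ and satisfy $(a^L(x),b^R(y))\in R_e$. Finally, the source is the tail of $F$ links, each with all of layer $1$ as heads, and each node of layer $\ell-1$ has $\Delta$ links to the sink.

(a) Take labelings that satisfy all edges of all games. Their restrictions to the sets $A(x)$ select one node in each group; labels that belong to no game are set to $1$. Every link whose tail is a selected node has a selected node or the sink among its heads. Use all these links, and distribute the links of the source evenly over the selected nodes of layer $1$. By regularity, each selected node has $\Delta$ incoming and $\Delta$ outgoing links. These links decompose into $F$ paths.

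(b) Given a routing, mark a node $a_x$ of maximal load in the group of each vertex $x$. For $y\in V_l$ with $l\ge2$, consider the nonempty list
\[
\Lambda(y)=\{a_w^R(y): y\in A(w)\}.
\]
At most $\ell D_{l+1}\cdots D_{\ell-1}=1/(\ell\gamma_l)$ vertices $w$ can be reached from $y$, so $|\Lambda(y)|\le1/(\ell\gamma_l)$. Call an edge $e=(x,y)$ of $G_l$ \emph{useful} if $(a_x^L(x),c)\in R_e$ for some $c\in\Lambda(y)$. Label each $x\in V_{l-1}$ by $a_x^L(x)$ and each $y\in V_l$ by a random element of $\Lambda(y)$. Each useful edge is then satisfied with probability at least $\ell\gamma_l$. As the value of $G_l$ is at most $\gamma_l$, at most $MD_l/\ell$ of its edges are useful.

Call a link useful if its tail is marked and it was created for a useful edge. There are at most $F/\ell$ useful links for each $l$, and thus at most $F$ in total.

Suppose that a path leaves $a_x$ by a link of the edge $e=(x,y)$, steps to the node $b$, and visits another marked node $a_w$ at this or a later step. Each node on the path extends the previous one. So $y\in A(w)$ and $b^R(y)=a_w^R(y)\in\Lambda(y)$, and the link is useful. Hence the number of marked nodes on a path exceeds the number of its useful links by at most one. Since no link is used twice, the marked nodes have total load at most $2F$. The source and the sink contribute another $2F$.
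\end{proof}

We now turn the nodes into farmers and the links into lots.

\begin{proof}[{\bf\em Proof of Theorem \ref{thm:threshold}}]
Choose $\ell\ge3$ so large that
\[
\theta=\Bigl(\frac{\ell-1}{\ell+1}\Bigr)^2\cdot\frac{\ell-4(\rho-1)}{\ell+1}
\]
satisfies $\theta\rho>r$. Note that $\theta<1$. Take the network of Lemma \ref{lem:network}. Let $P$ be its number of nodes and $M$ the largest number of groups in a layer. Place the $m$-th group of layer $l$ at the point $l\ell M+m$ of the real line. Different groups have distance at least $1$. Groups in consecutive layers have distance between $(\ell-1)M$ and $(\ell+1)M$. Set
\[
T=\ell F(\ell+1)^2M^2 .
\]
Choose a polynomially bounded integer $\kappa$ such that $\alpha\kappa$ and $\beta\kappa$ are integers, $\alpha\kappa\ge\ell\rho T$, and $\alpha\kappa$ is at least $F$ plus the number of links.

\emph{The instance.} Each node is a farmer whose farmstead is at the location of its group. One more farmer, the \emph{estate}, is located at $-\lceil\rho T\rceil$. Let $o_u$ be the number of links with tail $u$. Let $d_u$ be $F$ for the source, $-F$ for the sink, and $0$ for all other nodes. There are three kinds of \emph{local} lots:
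\begin{itemize}
\item For each link there is one \emph{link lot}. It lies at the tail and is subsidized exactly for the tail and the heads.
\item For each node $u$ there are $\alpha\kappa-o_u+d_u$ \emph{private lots}. They lie at $u$ and are subsidized only for $u$.
\item For each group there are $(\beta-\alpha)\kappa$ \emph{free lots}. They lie at the group and are subsidized for nobody.
\end{itemize}
The link lots and private lots number $P\alpha\kappa$ in total. All other lots are \emph{remote} and lie at the estate. For each node $u$ there are $\kappa$ remote lots subsidized only for $u$, and there are $R$ further remote lots subsidized for nobody.

Originally, each node $u$ owns its $\kappa$ remote lots and the estate owns everything else. So $B_u=(\kappa,\kappa)^T$, and the estate has totals $(n_0+R,0)^T$, where $n_0$ is the number of local lots. Since $\alpha<1<\beta$, we can choose a polynomially bounded $R$ with
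\[
\alpha(n_0+R)\le P\kappa+R\le\beta(n_0+R).
\]
The estate is then allowed to hold exactly the remote lots.

\emph{Satisfiable formulas.} Take the routing from Lemma \ref{lem:network}(a). Give the lot of each used link to the head to which its path steps, and each other link lot to its tail. Give the private lots to their nodes, the free lots of each group to its used node, and the remote lots to the estate. By flow conservation, each node receives exactly $\alpha\kappa$ subsidized lots. The used nodes have size $\beta\kappa$ and the others have size $\alpha\kappa$, so the partition is feasible. Only the $\ell F$ lots of used links cause any cost, and they belong to used nodes. Hence
\begin{equation}\label{eq:yes}
\min f_2\le\frac{T}{\beta\kappa}.
\end{equation}

\emph{Unsatisfiable formulas.} We claim that every feasible $\pi$ satisfies
\begin{equation}\label{eq:no}
f_2(\pi)\ge\theta\,\frac{T}{\alpha\kappa}.
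\end{equation}
We may assume that $f_2(\pi)<T/(\alpha\kappa)$. All nodes have size at most $\beta\kappa$, so the squared distances between the nodes and their lots sum to less than $\rho T$. In particular, no node holds a remote lot, and each node holds fewer than $\rho T\le\alpha\kappa/\ell$ free lots of other groups.

Each of the $P$ nodes needs $\alpha\kappa$ subsidized lots, and only the $P\alpha\kappa$ link lots and private lots are available for this. So each node holds exactly $\alpha\kappa$ of them, and all of these are subsidized for it. Thus each private lot is with its node, and each link lot is with its tail or one of its heads. At a node $u$, the number of link lots given away minus the number received is then $d_u$. As the network is layered, the links whose lots are with a head form a routing.

Let $y_u$ be the fraction of the free lots of its own group that $u$ holds. The $y_u$ sum to at most $1$ in each group, so Lemma \ref{lem:network}(b) gives $\sum_uy_u\load(u)\le4F$. Further,
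\[
|\pi_u|\le\alpha\kappa\bigl(1+(\rho-1)y_u+1/\ell\bigr)\le\alpha\kappa\,(1+1/\ell)\bigl(1+(\rho-1)y_u\bigr).
\]
Each node $u$ other than the source holds $\load(u)$ lots at distance at least $(\ell-1)M$, and these loads sum to $\ell F$. Using $1/(1+w)\ge1-w$ for $w\ge0$, we obtain
\begin{align*}
f_2(\pi)&\ge\frac{(\ell-1)^2M^2}{\alpha\kappa(1+1/\ell)}\sum_{u\ne\text{source}}\load(u)\bigl(1-(\rho-1)y_u\bigr)\\
&\ge\frac{(\ell-1)^2M^2}{\alpha\kappa(1+1/\ell)}\,F\bigl(\ell-4(\rho-1)\bigr)=\theta\,\frac{T}{\alpha\kappa}.
\end{align*}
This proves (\ref{eq:no}).

The bounds (\ref{eq:yes}) and (\ref{eq:no}) differ by the factor $\theta\rho>r$, so an $r$-approximation decides satisfiability. The instance has polynomial size and $p=P+1=O(N\log^{C_0}N)$ farmers, for a constant $C_0$. A running time of $2^{p/\log^{C_0+1}p}L^{O(1)}$ would therefore be $2^{o(N)}$, contrary to ETH.
\end{proof}

\subsection{Exact solutions in the plane}

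For Theorem \ref{thm:exact} we reduce from the clique problem with $k\ge2$ and use $p=4k$ farmers. In this subsection, the constants in $O(\cdot)$ may depend on $k$, $\alpha$ and $\beta$, and they can be computed from these. By adding isolated vertices, we may assume that the number $N$ of vertices exceeds any given computable function of $k$.

The farmers form $2k$ pairs $(t,+1),(t,-1)$ with $t\in[2k]$. A variable $x_t$ will describe how pair $t$ divides a common supply of lots. Without subsidies, two farmers interact only where their territories meet, and we need about $k^2$ such interactions. To obtain them, we let strips cross disks, as in the weighted Voronoi diagrams of quadratic complexity of Aurenhammer and Edelsbrunner \cite{ae}.

Write $z=(\xi,\zeta)$, and let $H=1000k^4$ and $Q(z)=\xi^2+\zeta^2+H\zeta$. For $a,b\in[k]$ and $\sigma=\pm1$, define
\begin{align*}
g_{(a,\sigma)}(z)&=Q(z)+(4a+\sigma)^2+2(4a+\sigma)\zeta,\\
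g_{(k+b,\sigma)}(z)&=Q(z)+(\xi-20kb-\sigma)^2+\zeta^2-64k^2 .
\end{align*}
We call $(a,\sigma)$ the \emph{strip farmer} with index $4a+\sigma$, and $(k+b,\sigma)$ the \emph{disk farmer} with center $20kb+\sigma$. Each of these functions has the form
\[
g_i(z)=\lambda_i\|z-v_i\|^2-c_i
\]
with rational $v_i$ and $c_i$, where $\lambda_i=1$ for strip farmers and $\lambda_i=2$ for disk farmers. This defines the farmsteads $v_i$.

Two farmers \emph{meet at level $h$} if there is a point at which their two functions equal $h$ and have linearly independent gradients, while all other functions are larger than $h$. By the inverse function theorem, every pair of values close to $(h,h)$ is then attained near this point.

\begin{lemma}\label{lem:meet}
The two farmers of each pair meet at level $0$. For all $a,b\in[k]$ and $\sigma=\pm1$, the farmers $(a,\sigma)$ and $(k+b,+1)$ meet at a negative level.
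\end{lemma}

\begin{proof}
For pair $a$, take the point $(\sqrt{4aH-1},-4a)$, where $Q=16a^2-1$. The strip farmer with index $m$ has value $(m-4a)^2-1$. This is zero for $m=4a\pm1$ and positive for the other indices. All disk farmers have positive values, because $\xi>63k^2$ and all centers are at most $21k^2$. The two gradients are $(2\xi,H\pm2)$.

For pair $k+b$, take $\xi=20kb$. On this line, both functions equal
\[
400k^2b^2+1-64k^2+H\zeta+2\zeta^2,
\]
which has a root $\zeta\in(-1/2,0)$. At this point the other disk farmers have positive values, as their centers are farther from $\xi$. So do the strip farmers, since $Q=64k^2-1-\zeta^2>0$ and $m^2+2m\zeta>0$ for all indices $m$. The two gradients are $(2\xi\mp2,H+4\zeta)$.

Finally, let $m=4a+\sigma\in[3,5k]$ and $d=\sqrt{64k^2-2m^2}\in(0,8k)$, and take the point $(20kb+1+d,-m)$. The strip farmer with index $m'$ has value $Q-m^2+(m'-m)^2$. The disk farmer with center $c$ has value $Q-m^2+(\xi-c)^2-d^2$. We have $|\xi-c|=d$ for $c=20kb+1$, and $|\xi-c|>d$ for all other centers. The level is $Q-m^2=\xi^2-Hm$, which is negative because $0<\xi\le29k^2$. The gradients $(2\xi,H)$ and $(2\xi+2d,H-4m)$ have determinant $-8m\xi-2dH\ne0$.
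\end{proof}

Next, we express the clique problem by a function that can be assembled from lots near these points. Let $b_t=N(N-1)$ for $t\le k$ and $b_t=N-1$ for $t>k$, and let $\mathcal B=\prod_{t=1}^{2k}[0,b_t]$. Below, $\tau$ ranges over the integers with $|\tau|<N^2$.

\begin{lemma}\label{lem:phi}
Given a graph on $N$ vertices, one can compute in polynomial time an integer $\Phi_0$, numbers $\mu_{ab\sigma\tau}\in\{0,\dots,4\}$, and convex piecewise linear functions $U_t$ on $[0,b_t]$ with $U_t(0)=0$ and slopes $O(N^2)$, such that
\[
\Phi(x)=\sum_{a,b,\sigma,\tau}\mu_{ab\sigma\tau}\min\{\sigma x_a-\tau,\ x_{k+b}\}+\sum_{t=1}^{2k}U_t(x_t)
\]
has the following property. If the graph has a clique of size $k$, then $\Phi(x)=\Phi_0$ for some integral $x\in\mathcal B$. Otherwise, $\Phi\ge\Phi_0+1$ on $\mathcal B$.
\end{lemma}

\begin{proof}
Let the vertices be $0,\dots,N-1$. Call a pair $(u,w)$ of vertices \emph{bad for $(a,b)$} if $a=b$ and $u\ne w$, or if $a\ne b$ and $uw$ is not an edge. There is a clique of size $k$ if and only if there are vertices $u_1,\dots,u_k,w_1,\dots,w_k$ such that no $(u_a,w_b)$ is bad for $(a,b)$. The integer $Nu-w$ determines $(u,w)$. Let $\chi_{ab}\colon\mathbb{Z}\to\{0,1\}$ be the indicator function of the integers $Nu-w$ with $(u,w)$ bad for $(a,b)$.

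On $[-N^2,N^2]$, let $\varphi_{ab,+1}$ and $\varphi_{ab,-1}$ be the linear interpolations of $\chi_{ab}(y)-y^2$ and of $-y^2$ at the integers. At each $\tau$, the slope of $\varphi_{ab\sigma}$ decreases by an integer $\mu_{ab\sigma\tau}\in\{0,\dots,4\}$. In particular, these functions are concave. Let $X_t=\{0,N,\dots,N(N-1)\}$ for $t\le k$ and $X_t=\{0,\dots,N-1\}$ for $t>k$, and let $\psi_t$ be the linear interpolation of $2ky^2$ at $X_t$. Set
\[
\Psi(x)=\sum_{a,b,\sigma}\varphi_{ab\sigma}(\sigma x_a-x_{k+b})+\sum_t\psi_t(x_t).
\]
At a point of the grid $\prod_tX_t$, with $x_a=Nu_a$ and $x_{k+b}=w_b$, the quadratic terms cancel. So $\Psi$ counts the $(a,b)$ for which $(u_a,w_b)$ is bad. On each cell of the grid, $\Psi$ is concave. Hence its minimum over $\mathcal B$ is attained at a grid point.

The function $\varphi_{ab\sigma}(y)$ differs from $\sum_\tau\mu_{ab\sigma\tau}\min\{y-\tau,0\}$ by an integral affine function of slope $O(N^2)$. Moreover,
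\[
\min\{\sigma x_a-x_{k+b}-\tau,\,0\}=\min\{\sigma x_a-\tau,\,x_{k+b}\}-x_{k+b}.
\]
Add the resulting linear terms to the $\psi_t$ to obtain the $U_t$, and call the constant term $-\Phi_0$. Then $\Psi=\Phi-\Phi_0$.
\end{proof}

\begin{proof}[{\bf\em Proof of Theorem \ref{thm:exact}}]
Let $\eta=N^{-10}$, $K=2N^{20}$ and $K_i=K/\lambda_i$. The two farmers of pair $t$ have the same $K_i$, which we also denote by $K_t$. For lots of size one, minimizing $f_2$ is equivalent to minimizing
\begin{equation}\label{eq:V}
V(\pi)=K\Bigl(f_2(\pi)-\sum_i\frac{c_i}{\lambda_i}\Bigr)=\sum_i\frac{K_i}{|\pi_i|}\sum_{j\in\pi_i}g_i(z_j).
\end{equation}

\emph{The instance.} We first use real coordinates. Each lot has a \emph{level} and one or two \emph{intended} farmers. All of the following points exist for large $N$ by Lemma \ref{lem:meet}.
\begin{itemize}
\item \emph{Shared lots} have level $0$. Pair $t$ has $\eta K_tb_t$ of them, intended for both of its farmers. The $j$-th one lies near the meeting point of the pair, where $g_{(t,-1)}=0$ and
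\[
g_{(t,+1)}=N^{-5}\Bigl(U_t\bigl(\tfrac{j}{\eta K_t}\bigr)-U_t\bigl(\tfrac{j-1}{\eta K_t}\bigr)\Bigr).
\]
These values are $O(N^{-13})$ and nondecreasing in $j$.
\item \emph{Home lots} have level $0$. There are $K_t$ of them intended for $(t,+1)$, and $K_t-\eta K_tb_t$ intended for $(t,-1)$. The home lots of farmer $i$ lie at a point, independent of $N$, where $g_i=0$ and all other functions are positive. There is such a point near the meeting point of its pair.
\item \emph{Test lots} are intended for $i=(a,\sigma)$ and $i'=(k+b,+1)$. Their level is the level $-h<0$ at which these farmers meet. For each $\tau$, there are $\mu_{ab\sigma\tau}\lfloor N^5/h\rfloor$ of them near the meeting point, where
\[
g_i=-h-h\eta\tau\qquad\text{and}\qquad g_{i'}=-h.
\]
\end{itemize}
There are $O(N^{12})$ shared lots and $O(N^7)$ test lots, and all lots lie in a region whose size is bounded in terms of $k$. Let $G<0$ be the sum of the levels of all lots. We record two facts. First, the deviations of $g_i(z_j)$ from the level of $j$, taken over all lots $j$ and their intended farmers $i$, sum to $O(N^{-1})$ in absolute value. Second, for any other farmer $i$, the value $g_i(z_j)$ exceeds the level of $j$ by at least some $\varepsilon_0>0$ that depends only on $k$.

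Call a partition \emph{proper} if each lot goes to an intended farmer. A proper partition has $|\pi_i|=K_i(1+O(N^{-8}))$ for all $i$, and so $V=G+O(N^{-1})$. We take any proper partition as the original distribution. For large $N$, all proper partitions are then feasible. Moreover, in all feasible partitions the factors $K_i/|\pi_i|$ lie between two positive constants.

\emph{Optimal partitions are proper.} Let $\pi$ be optimal, and suppose that it misplaces $\nu$ lots. The test lots and the correctly placed other lots contribute at least $-O(N^7)$ to (\ref{eq:V}). Each misplaced home lot or shared lot contributes at least a positive constant. Since $V(\pi)\le G+O(N^{-1})$, it follows that $\nu=O(N^7)$. Therefore all factors $K_i/|\pi_i|$ are $1+O(N^{-8})$, and $\sum_i\sum_{j\in\pi_i}|g_i(z_j)|=O(N^7)$. This gives
\[
V(\pi)=\sum_i\sum_{j\in\pi_i}g_i(z_j)+O(N^{-1})\ge G+\varepsilon_0\nu-O(N^{-1}).
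\]
So $\nu=0$ for large $N$.

\emph{The value of a proper partition.} Define $x\in\mathcal B$ by letting $\eta K_tx_t$ be the number of shared lots that $(t,+1)$ receives. Every integral point of $\mathcal B$ arises in this way. However the test lots are distributed, farmer $i=(t,\sigma)$ has size $K_t(1+\sigma\eta x_t)+O(N^7)$, and thus
\[
\frac{K_i}{|\pi_i|}=1-\sigma\eta x_t+O(N^{-13}).
\]
We minimize $V$ for fixed $x$. The home lots contribute nothing. For the shared lots of pair $t$, the sum of the values of $g_{(t,+1)}$ is smallest if $(t,+1)$ receives the first $\eta K_tx_t$ of them. Their least contribution is therefore $N^{-5}U_t(x_t)+O(N^{-9})$. A test lot with parameters $a,b,\sigma,\tau$ contributes
\[
-h+h\eta(\sigma x_a-\tau)+O(N^{-13})\qquad\text{or}\qquad-h+h\eta\,x_{k+b}+O(N^{-13}),
\]
depending on which of its two farmers receives it. These errors sum to $O(N^{-6})$. Replacing $h\lfloor N^5/h\rfloor$ by $N^5$ in the terms that contain $\eta$ causes a further error of $O(\eta N^4)=O(N^{-6})$. Hence the least value of $V$ over the proper partitions with a given $x$ is
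\[
G+N^{-5}\Phi(x)+O(N^{-6}),
\]
uniformly in $x$.

\emph{Conclusion.} Let $V_0=G+N^{-5}\Phi_0$. By Lemma \ref{lem:phi}, the minimum of $V$ is at most $V_0+O(N^{-6})$ if there is a clique of size $k$, and at least $V_0+N^{-5}-O(N^{-6})$ otherwise. For $f_2$, this is a gap of $\Omega(N^{-25})$.

Each lot lies at an intersection of two explicitly given circles, so its location can be rounded to a rational point within distance $N^{-26}$ in polynomial time. The position of the gap can be computed to the same accuracy. As $f_2$ is a sum of $4k$ averages of bounded squared distances, the rounding changes each of its values by $O(N^{-26})$, and the gap remains. Since $f_2=O(1)$ and $n\ge N^{20}$, an approximation within $1+n^{-2}$ also distinguishes the two cases. The instance has $p=4k$ farmers and $n=O(N^{20})$ lots, so the claims follow from Proposition \ref{prop:clique}.
\end{proof}

\section{Matching algorithms for land consolidation}

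We close with the upper bounds. They combine the linearization of \cite{bo} with guessing the denominators, a standard device for sums of ratios; compare \cite{ms}. We include them to show how close Theorems \ref{thm:threshold} and \ref{thm:exact} are to optimal.

\begin{theorem}\label{thm:upper}
For subsidy instances with any number $p$ of farmers, one can compute
\begin{itemize}
\item[(a)] a $\rho$-approximation for $f_2$ by one minimum-cost flow computation,
\item[(b)] a $(1+\delta)$-approximation, for rational $\delta>0$, by $\lceil\log\rho/\log(1+\delta)\rceil^p$ such computations,
\item[(c)] an optimal partition by at most $n^{p-1}$ such computations.
\end{itemize}
Further, for fixed $p$ and weights from any fixed finite domain, $f_2$ can be minimized exactly in polynomial time.
\end{theorem}

\begin{proof}
Given intervals $[l_i,u_i]\subseteq[\alpha\kappa_i,\beta\kappa_i]$, consider the feasible partitions in which the size of each farmer $i$ lies in $[l_i,u_i]$. On these partitions, the linear function
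\[
\tilde f(\pi)=\sum_i\frac1{u_i}\sum_{j\in\pi_i}\omega_j\|v_i-z_j\|^2
\]
satisfies $\tilde f\le f_2\le(\max_iu_i/l_i)\,\tilde f$.

For a subsidy instance, minimizing $\tilde f$ is a minimum-cost flow problem. Each farmer $i$ has two nodes $i'$ and $i''$. Each lot supplies one unit and has, for each $i$, an arc to $i'$ if it is subsidized for $i$ and to $i''$ otherwise. The arc from $i'$ to $i''$ carries the bounds on the subsidies, and the arc from $i''$ to a common sink carries the bounds $l_i,u_i$. All bounds are rounded inward to integers.

For (a), use the full intervals. For (b), cover each of them by subintervals with $u_i/l_i\le1+\delta$, try all combinations, and keep the partition that is best for $f_2$. For (c), use single integers as intervals; the sizes of $p-1$ farmers determine the last one. For fixed $p$ and a fixed weight domain, there are likewise $O(n^{p-1})$ vectors of sizes, and each linear problem is solvable in polynomial time by \cite[Theorem 3]{bo}.
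\end{proof}

For subsidy instances, each of the three parts has a matching lower bound. The factor in (a) is optimal for polynomial time unless $\mathrm{P}=\mathrm{NP}$. Under ETH, the bound $2^{O(p)}$ in (b) is optimal for each fixed $\delta<\rho-1$, up to a polylogarithmic factor in the exponent. Also under ETH, the exponent of $1/\delta$ in (b) and the exponent of $n$ in (c) cannot be reduced to $o(p)$.

The proof of Theorem \ref{thm:threshold} relies on the subsidies, which enforce flow conservation independently of the farmers' sizes. We leave open whether the factor $\rho$ can be improved in polynomial time for plain instances with a variable number of farmers.

\end{document}
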